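# The price of an uncertain scale in functional k-nearest neighbor regression: exact thresholds for Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many neighbors functional kNN regression needs when the scale function is unknown and is not assumed continuous. The covariates have a Gaussian law on a Hilbert space, with eigenvalues asymptotic to $cj^{-b}$, and are independent or mix faster than every power. The errors are independent Gaussian variables, the regression function is continuous, and the kernel is bounded away from zero on $[0,1]$. The scale function need only have a finite moment of order $q$. For $k=n^{\gamma+o(1)}$, we find the critical $\gamma$ for consistency, at a random curve, of the local average, the fixed-scale M-estimator and the M-estimator standardized by the local median absolute deviation (MAD). In the worst case, standardization raises the number of neighbors required by a power of $n$. For Brownian curves without a moment condition, the fixed-scale estimator is consistent for every scale function when $0.0643\le\gamma<1$, whereas one scale function makes the standardized estimator diverge for every $\gamma<1$. Among translation equivariant rules, we also find the critical exponents of the best rule based on the unordered neighbor responses and of the best neighbor rule that knows the scale.

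**Keywords:** functional data analysis; robust regression; kNN method; unknown scale; lower bounds

**Mathematics Subject Classification:** 62G08, 62G20, 62G35, 62R10

## 1. Introduction

Robust kernel regression replaces a local average by a local M-estimator, and the residuals are usually divided by a local MAD. Alshahrani, Bouabsa, Almanjahie and Attouch [1] study this construction with a kNN bandwidth and ergodic functional data, following [2–4]. They state consistency and asymptotic normality under continuity assumptions on the conditional law of the response. In their experiments with outliers, the standardized estimator does best, the fixed-scale estimator comes second, and the average comes last.

Consider the model
$$B_i=\Upsilon(A_i)+\delta(A_i)\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with continuous $\Upsilon$ and symmetric errors. The scale $\delta$ is a nuisance, so one would like to drop all regularity assumptions on it. For independent covariates with a density in $\mathbb R^d$, this does not affect the consistency of either robust estimator (Remark 2).

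We show that for Gaussian curves it has a polynomial price, and we compute the exponent. Under the assumptions of Section 3, there are three conclusions.

1. Continuity of the scale cannot be replaced by moment conditions in the results of [1], even if all moments are finite.
2. Each of the three estimators compared in [1] has an exact threshold for $\log k/\log n$. The standardized estimator has a strictly higher threshold than the fixed-scale estimator.
3. Neither threshold is optimal. We give matching upper and lower bounds for two broad classes of rules.

Local averaging can fail for Gaussian measures because the density theorem can fail [5–7]. The closest work is by Györfi, Pestov, Walk and Weiss [8]. They treat mean squared consistency of the kNN average under moment conditions on the variance function, using norms of the density of a randomly selected neighbor. They ask how such conditions can be checked for functional laws. Their criterion assumes that these densities are bounded in some $L_p$, $p>1$, which fails in our setting (Remark 2). We know of no earlier determination of the thresholds found here.

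Several ingredients have precedents. The tendency of a few points to serve as everyone's neighbors is known as hubness [9]. Probabilities of randomly centered Gaussian balls are studied in [10, 11]. The atypical law of a nearest codeword is the "favorite type" of [12, 13], and our variational problem is a Lagrangian form of the Gaussian rate–distortion–perception problem [14, 15]. For a single heteroscedastic sample, the role of $\sum\delta_i^{-1}$ in the consistency of medians and M-estimators goes back to [16, 17]. The power $3/2$ below corresponds to the bounds of Liang and Yuan [18] and of Compton and Valiant [19], and our balance estimator adapts the idea of [19]. The main new step is to find the worst possible distribution of scales among the neighbors, including its polynomially rare parts.

Section 2 defines the estimators and Section 3 gives the assumptions. Section 4 contains the results and proofs. Section 5 evaluates the thresholds for Brownian curves.

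## 2. The k-nearest neighbor estimators

Let $\mathcal N(a)$ be the set of indices of the $k$ covariates nearest to $a$, with ties broken by index. Let $H(a)$ be the largest of their distances to $a$. For $i\in\mathcal N(a)$, let $w_i$ be proportional to $Z(\|A_i-a\|/H(a))$, with $\sum w_i=1$. All sums over $i$ run over $\mathcal N(a)$.

Put $\hat F(y)=\sum w_i\mathbf 1\{B_i\le y\}$ and $\hat m=\inf\{y:\hat F(y)\ge1/2\}$. The local MAD $\hat t$ is the weighted median, defined in the same way, of the numbers $|B_i-\hat m|$. This is the scale described in the text of [1] and used in [4]. For a score $\psi$, write
$$\hat\Gamma(x,t)=\sum w_i\,\psi\Big(\frac{B_i-x}{t}\Big).$$
The three estimators compared in [1] are:

- the classical estimator $\bar\Upsilon(a)=\sum w_iB_i$;
- the fixed-scale estimator $\tilde\Upsilon(a)$, the zero of $\hat\Gamma(\cdot,1)$;
- the standardized estimator $\hat\Upsilon(a)$, the zero of $\hat\Gamma(\cdot,\hat t)$.

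If the zeros form an interval, we take its midpoint. If $\hat t=0$, we put $\hat\Upsilon=\hat m$.

A *neighbor rule* is a measurable function of $a$, of all the covariates and of $(B_i)_{i\in\mathcal N(a)}$ that is translation equivariant in the responses. It may depend on $\delta$ and on the covariate law. An example is
$$\Upsilon^{\rm or}(a)=\sum\delta(A_i)^{-2}B_i\Big/\sum\delta(A_i)^{-2}.$$

A *symmetric rule* is a neighbor rule that uses only the unordered list of the $k$ responses. The three estimators above are symmetric when $Z$ is constant. Another example is the balance estimator
$$\Upsilon^\sharp(a)=\sup\Big\{x:\sqrt{\#(x,x+h]}-\sqrt{\#(x-h,x]}>\log k\ \text{ for some }h>0\Big\},$$
where $\#E$ is the number of neighbor responses in $E$.

## 3. Notation, assumptions and comments

Generic positive constants are written $c,C$, and $\mathcal B(a,r)$ is a closed ball. We abbreviate "with probability tending to one" to w.h.p.

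**(AS1)** The $A_i$ have a centered Gaussian law $\mu$ on a separable Hilbert space. Its covariance eigenvalues satisfy $\lambda_j\sim cj^{-b}$ with $b>1$. Rescaling the norm, we take $c=1$.

**(AS2)** The sequence $(A_i)$ is stationary, and
$$\alpha(j)=\sup_{S,S'}|\mathbb P(A_1\in S,A_{1+j}\in S')-\mu(S)\mu(S')|$$
decreases faster than every power of $j$.

**(AS3)** In (1.1), $\Upsilon$ is continuous, and the $\epsilon_i$ are i.i.d. $N(0,1)$ and independent of the covariates.

**(AS4)** The kernel $Z$ is measurable and bounded above and away from zero on $[0,1]$. The score $\psi$ is odd, bounded and absolutely continuous. Almost everywhere, $0\le\psi'(z)\le C/(1+|z|)$, and $\psi'\ge c_0$ on $[-c_0,c_0]$ for some $c_0>0$.

**(AS5)** $k\to\infty$ and $\log k/\log n\to\gamma\in[0,1)$.

Put
$$L=\log(n/k),\qquad \kappa=\gamma/(1-\gamma),\qquad\text{so that}\quad k=e^{(\kappa+o(1))L}.$$
For $q\ge0$, let $\mathcal D_q$ be the set of Borel functions $\delta$ with values in $(0,\infty)$ and $\int\delta^q d\mu<\infty$. Thus $\mathcal D_0$ carries no moment condition.

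Let $A\sim\mu$ be independent of the data. An estimator $U$ is *consistent* if $U(A)-\Upsilon(A)\to0$ in probability. It *diverges* if $|U(A)-\Upsilon(A)|\to\infty$ in probability.

The thresholds are expressed through one function. For $u>0$ and $v>\beta^2$, set
$$I=-\tfrac12\log(1-\beta^2/v),\qquad K=\tfrac12(v-1-\log v),\qquad D=\tfrac u2(1-2\beta+v).$$
These quantities are nonnegative. Define
$$f_\rho(u)=\min_{\beta,v}\,(I+\rho K+D)\quad(0<\rho<\infty),\qquad f_\infty(u)=\min_{\beta,\ v=1}(I+D).$$
Writing $\langle f\rangle=\int_0^\infty f(x^{-b})\,dx$, let
$$\Lambda_\rho=\langle f_\rho\rangle,\qquad \Theta(\rho)=(\Lambda_\rho/\Lambda_1)^{b/(b-1)}.$$
For $p>0$, put
$$\kappa_p=\frac2p\Big[\Theta\Big(1+\frac pq\Big)-1\Big],\qquad \kappa_0=\frac{2\Theta'(1)}q,\qquad \kappa_{\rm c}=\inf_{1<s\le2,\ s<q}\frac{1-\Theta(1-s/q)}{s-1}. \tag{3.1}$$
Division by $q=0$ gives $\infty$, and $\inf\emptyset=\infty$.

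**Remark 1.** Assumption (AS2) covers independent curves. It also covers the autoregression $A_{i+1}=\varrho A_i+\sqrt{1-\varrho^2}A_i'$ with $|\varrho|<1$ and i.i.d. innovations of law $\mu$. The lower bounds therefore apply within the ergodic setting of [1]. Assumption (AS4) covers Huber's score and the score $z/\sqrt{1+z^2/2}$ preferred in [1]. It excludes kernels with $Z(1)=0$.

## 4. Main results

**Proposition 4.1.** *On $(0,\infty)$, the function $\Theta$ is continuously differentiable, strictly increasing and strictly concave. Moreover $\Theta'(0+)=\infty$, $\Theta(\rho)\to\Theta(\infty)$ as $\rho\to\infty$, and*
$$\Theta'(1)=\frac{4b^2\sin^2(\pi/(6b))-1}{b^2-1},\qquad \Theta(\infty)=\Big[\frac{b^2\sin(\pi/b)}{\pi(b^2-1)}\,\mathrm B\Big(1-\frac1{2b},\frac1b\Big)\Big]^{b/(b-1)},$$
*where $\mathrm B$ is the beta function. Consequently $\kappa_p\uparrow\kappa_0$ as $p\downarrow0$, and*
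$$0<\kappa_2<\kappa_{3/2}<\kappa_1<\kappa_0\le\kappa_{\rm c}.$$
*The last inequality is strict if $q>0$.*

*Proof.* The function $I$ is convex in $(\beta,v)$ and strictly convex in $\beta$, and $K$ is strictly convex in $v$. Each objective is therefore strictly convex, and it has compact sublevel sets. Its minimizer is unique, and is continuous in $u$ and in finite $\rho$. Write $I_\rho,K_\rho,D_\rho$ for the values there, and put $\tau=v-\beta^2$. For finite $\rho$, the first-order conditions are
$$\beta=u\tau,\qquad 1/\tau=u+\rho+(1-\rho)/v. \tag{4.1}$$
They exclude $v=1$, since that value would give $\beta^2+\tau=1-u/(1+u)^2$. Hence $K_\rho>0$.

Taking $v=1$ and $\beta=u/(1+u)$ shows that
$$f_\rho(u)\le f_\infty(u)\le\tfrac32\log(1+u). \tag{4.2}$$
The envelope theorem gives $u\partial_uf_\rho=D_\rho$ and $\partial_\rho f_\rho=K_\rho$. Integration by parts and dominated convergence then yield
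$$\langle D_\rho\rangle=\frac{\Lambda_\rho}b,\qquad \Theta'(\rho)=\frac b{b-1}\,\frac{\Theta(\rho)\langle K_\rho\rangle}{\Lambda_\rho}>0. \tag{4.3}$$
The first identity also holds for $\rho=\infty$.

For $\rho'\ne\rho$ and $z>0$, we have
$$f_{\rho'}(zu)<I_\rho(u)+\rho'K_\rho(u)+zD_\rho(u).$$
Indeed, by (4.1), equality would force $z=1$ and then $v=1$. Apply $\langle\cdot\rangle$, use $\langle f_{\rho'}(z\,\cdot)\rangle=z^{1/b}\Lambda_{\rho'}$, and take $z=\Theta(\rho')/\Theta(\rho)$. The result is $\Theta(\rho')<\Theta(\rho)+(\rho'-\rho)\Theta'(\rho)$, which is strict concavity.

As $\rho\to\infty$, (4.2) forces $v\to1$ and keeps $I_\rho(u)$ bounded. Thus $f_\rho\uparrow f_\infty$ and $\Theta(\rho)\uparrow\Theta(\infty)$.

Now let $\rho\to0$. Since $D\ge\frac u2e^{-2I}$, the integral $\Lambda_\rho$ stays bounded away from zero. If $K_\rho(u)$ is bounded along a subsequence, a limit point of the minimizers satisfies (4.1) with $\rho=0$. This gives $\beta=v$ and $u=1/(1-v)>1$. So $K_\rho(u)\to\infty$ for every $u<1$, and Fatou's lemma gives $\Theta'(0+)=\infty$.

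For $\rho=1$, (4.1) gives
$$\tau=\frac1{1+u},\qquad v=\frac{1+u+u^2}{(1+u)^2},\qquad 2f_1=\log(1+u)+\frac u{1+u}.$$
With $c_b=\pi/\sin(\pi/b)$, we have $\langle\log(1+zu)\rangle=c_bz^{1/b}$ for $\operatorname{Re}z>0$. Differentiation gives $\langle u/(1+u)\rangle=c_b/b$ and $\langle u/(1+u)^2\rangle=c_b/b^2$. The values $z=e^{\pm\mathrm i\pi/3}$ give $\langle\log(1+u+u^2)\rangle=2c_b\cos(\pi/(3b))$. Hence
$$\Lambda_1=\frac{c_b(b+1)}{2b},\qquad \langle K_1\rangle=\frac{c_b}2\Big(2-2\cos\frac{\pi}{3b}-\frac1{b^2}\Big).$$
For $\rho=\infty$, the minimizer satisfies $u=\beta/(1-\beta^2)$, and $f_\infty'=1-\beta$. Therefore
$$\Lambda_\infty=\int_0^\infty u^{-1/b}f_\infty'(u)\,du=\frac b{b-1}\int_0^1\Big(\frac\beta{1-\beta^2}\Big)^{1-1/b}d\beta=\frac{b\,\mathrm B(1-\frac1{2b},\frac1b)}{2(b-1)}.$$
Both formulas follow.

The claims about $\kappa_p$ follow from strict concavity if $q>0$, and directly from (3.1) if $q=0$. If $q\le1$, then $\kappa_{\rm c}=\infty$. If $q>1$, concavity and $s/(s-1)\ge2$ give $\kappa_{\rm c}\ge2[1-\Theta(1-1/q)]>\kappa_0$. □

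**Theorem 1.** *Assume (AS1)–(AS5) and let $q\ge0$. The thresholds of $\tilde\Upsilon$, $\hat\Upsilon$ and $\bar\Upsilon$ are $\kappa_1$, $\kappa_0$ and $\kappa_{\rm c}$, respectively, in the following sense.*

1. *If $\kappa$ is above its threshold, the estimator is consistent for every $\delta\in\mathcal D_q$.*
2. *There is $\delta_*\in\mathcal D_q$, depending only on $\mu$ and $q$, such that for $\Upsilon=0$ and $\delta=\delta_*$ each estimator diverges whenever $\kappa$ is below its threshold.*

**Theorem 2.** *Assume (AS1)–(AS5) and let $q\ge0$.*

1. *If $\kappa>\kappa_{3/2}$, then $\Upsilon^\sharp$ is consistent for every $\delta\in\mathcal D_q$. If $\kappa<\kappa_{3/2}$, there are $\delta\in\mathcal D_q$ and a subsequence of sample sizes along which every symmetric rule diverges for $\Upsilon=0$.*
2. *If $\kappa>\kappa_2$, then $\Upsilon^{\rm or}$ is consistent for every $\delta\in\mathcal D_q$. If $\kappa<\kappa_2$, every neighbor rule diverges for $\Upsilon=0$ and $\delta=\delta_*$.*

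**Corollary 1.** *Assume (AS1)–(AS5) and $\Upsilon=0$. There is a scale function, depending only on $\mu$ and having all moments finite, for which every neighbor rule $U$ satisfies*
$$\sqrt k\,|U(A)|\ge\exp\big(c\sqrt{\log n}\big)\quad\text{w.h.p.}$$

This rules out a root-$k$ limit law. It also rules out consistency when $k$ is at most a power of $\log n$. That is the range allowed by the bias condition in [1, Theorem 1], because the neighbor radius has order $L^{-(b-1)/2}$ by (4.8).

The proofs use five lemmas, given afterwards. Lemmas 1 and 2 describe the scales of the neighbors, and Lemmas 3–5 concern one heteroscedastic sample. We write
$$t_\rho=\Theta'(\rho),\qquad J_\rho=\Theta(\rho)-1-(\rho-1)t_\rho,\qquad t_\infty=0,\qquad J_\infty=\Theta(\infty)-1.$$

*Proof of Theorems 1 and 2.* Condition on $A$ and the covariates, and subtract $\Upsilon(A)$ from the responses. The neighbor responses are then independent $N(\upsilon_i,\delta_i^2)$, with $\delta_i=\delta(A_i)$. By (4.8) and continuity, $\max|\upsilon_i|\to0$ in probability. It is enough to check the hypotheses of Lemmas 3–5 in probability, since one can pass to almost surely convergent subsequences.

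Let $N(T)$ be the number of neighbors with $\delta_i\le T$. With $g_*$ from Lemma 2, put
$$\delta_*=g_*^{1/q}\quad(q>0),\qquad \delta_*=e^{g_*}\quad(q=0).$$

*Step 1: consistency above $\kappa_p$ for $p\in\{1,3/2,2\}$.* Take $\rho=1+p/q$. Then $J_\rho\le\Theta(\rho)-1=p\kappa_p/2<\kappa$. If $q>0$, apply Lemma 2(c) with $g=\delta^q$ and put $T=e^{(t_\rho+\eta)L/q}$. If $q=0$, use $g=\delta$ and $T=e^{\eta L}$. In both cases, for small $\eta$, w.h.p.
$$\frac{N(T)}{T^pk^{1-p/2}}\ge\exp\big\{[\tfrac p2(\kappa-\kappa_p)-C\eta]L\big\}\ge n^c.$$
For $p=1$, apply Lemma 3(a). For $p=3/2$, apply Lemma 4. For $p=2$, the conditional variance of $\Upsilon^{\rm or}$ is at most $T^2/N(T)\to0$.

*Step 2: consistency above $\kappa_0$ and $\kappa_{\rm c}$.* If $\kappa>\kappa_0$, choose $t$ with $\Theta'(1)<t<q\kappa/2$, and put $T=e^{tL/q}=o(\sqrt k)$. For $\rho<1$ close to $1$, we have $1-\Theta(\rho)<(1-\rho)t$. Lemma 2(a) with $g=\delta^q$ and Markov's inequality give $N(T)/k\to1$. By Lemma 3(a), $\hat\Upsilon$ is consistent.

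If $\kappa>\kappa_{\rm c}$, choose $s$ as in (3.1) with $1-\Theta(1-s/q)<(s-1)\kappa$. Lemma 2(a) with $\rho=1-s/q$ gives
$$\Big(\sum w_i^2\delta_i^2\Big)^{s/2}\le Ck^{-s}\sum\delta_i^s\to0,$$
so $\bar\Upsilon$ is consistent.

*Step 3: divergence for $\delta_*$.* Let $p>0$ and $\kappa<\kappa_p$. For small $c>0$ and $T_n=\sqrt k\,n^c$,
$$\frac1k\sum\big(T_n/\delta_*(A_i)\big)^p\to0\quad\text{in probability}. \tag{4.4}$$
If $q>0$, this follows from Lemma 2(b) with $\rho=1+p/q$. If $q=0$, use $\delta_*^{-p}\le C_\rho g_*^{1-\rho}$ with $\rho$ large.

For $p=2$, (4.4) gives $\sum\delta_i^{-2}\to0$, so every neighbor rule diverges by Lemma 5(a). For $p=1$, it gives $\sum\delta_i^{-1}=o_P(\sqrt k)$, so $\tilde\Upsilon$ diverges by Lemma 3(b).

If $\kappa<\kappa_0$, then (4.4) holds for some $p>0$, and hence $N(T_n)=o_P(k)$. By Lemma 3(b), $\hat\Upsilon$ diverges. So does $\bar\Upsilon$, which is conditionally normal with variance at least $cT_n^2/k$ w.h.p.

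*Step 4: the average when $\kappa_0\le\kappa<\kappa_{\rm c}$.* Here $q>0$ and $\kappa>0$. We first find $\rho$ with
$$J_\rho<\kappa<2t_\rho/q-J_\rho. \tag{4.5}$$
The function $J$ is continuous, with $J_1=0$ and $J_{0+}=\infty$. Let $\rho_*$ be the largest solution of $J_\rho=\kappa$ in $(0,1)$, and put $s=q(1-\rho_*)<q$.

If $s>2$, take $\rho=1-2/q>\rho_*$. Then $2t_\rho/q-J_\rho=1-\Theta(\rho)\ge\kappa_{\rm c}$, which proves (4.5).

If $s\le2$, then $(s-1)\kappa<1-\Theta(\rho_*)$. This follows from (3.1) when $s>1$ and is trivial otherwise. Thus
$$st_{\rho_*}/q=\kappa+1-\Theta(\rho_*)>s\kappa,$$
and (4.5) holds for $\rho$ slightly above $\rho_*$.

By continuity, $\rho$ can be taken rational. For small $\eta$, the last assertion of Lemma 2(c) gives, w.h.p.,
$$\sum w_i^2\delta_i^2\ge\exp\{(2t_\rho/q-J_\rho-\kappa-C\eta)L\}\to\infty.$$

*Step 5: symmetric rules.* Let $\kappa<\kappa_{3/2}$, and take $T_n$ from (4.4) with $p=3/2$. We lower some scales so that the noisy observations conceal the precise ones.

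Put $M_0=1$. Given $M_{j-1}$, choose $n_j$ so large that $T_{n_j}>M_{j-1}$ and that, with probability at least $1-1/j$, the average in (4.4) is at most $M_{j-1}^{-3/2}/2$. Then choose $M_j>T_{n_j}$ with $n_j\mu(\delta_*>M_j)\le1/j$.

Define $\delta=T_{n_j}$ on $\{T_{n_j}\le\delta_*\le M_j\}$ for each $j$, and $\delta=\delta_*$ elsewhere. Then $1\le\delta\le\delta_*$, so $\delta\in\mathcal D_q$.

For $n=n_j$, the following holds with probability at least $1-2/j$. All $\delta_i$ are at most $T_n$, and at least half equal $T_n$. The others satisfy $\delta_i\ge\delta_*(A_i)/M_{j-1}$, so
$$\sum_{\delta_i<T_n}\delta_i^{-3/2}\le kT_n^{-3/2}.$$
Lemma 5(b) now applies with $\mathcal I\le2k/T_n^2\to0$. □

*Proof of Corollary 1.* Take $\delta=\exp\sqrt{\log g_*}$. For every $q$, we have $\delta^q\le C_qg_*$. By Lemma 2(b) with $\rho=2$, there is $c>0$ such that $k^{-1}\sum g_*(A_i)^{-1}\le e^{-2cL}$ w.h.p. Since $\delta^{-2}\le e^{-2\sqrt{cL}}+e^{cL}/g_*$, it follows that $\sum\delta_i^{-2}\le2ke^{-2\sqrt{cL}}$ w.h.p. Apply Lemma 5(a) with $M=k^{-1/2}e^{\sqrt{cL}/2}$. □

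**Lemma 1.** *Assume (AS1). There is a function $r(l)$, proportional to $l^{-(b-1)/2}$, with the following property. For each $\rho\in(0,\infty]$ and $l>0$, there is a pair $(X,Y)$ such that $X\sim\mu$ and $Y$ has a positive $\mu$-density $g_{\rho,l}$, with $g_{\infty,l}=1$. If $Q_x$ is the law of $Y$ given $X=x$, then, in probability as $l\to\infty$,*
$$\frac{\|X-Y\|}{r(l)}\to1,\qquad \frac{\log g_{\rho,l}(Y)}l\to t_\rho,\qquad \frac1l\log\frac{dQ_X}{d\mu}(Y)\to1+J_\rho. \tag{4.6}$$
*For finite $\rho$, there are functions $W_l$ such that $W_l(X)/l\to\Theta(\rho)$ in probability and, for $\mu$-almost every $x$,*
$$g_{\rho,l}^{1-\rho}\,d\mu\le e^{-W_l(x)}\,dQ_x\quad\text{on }\mathcal B(x,r(l)). \tag{4.7}$$

*Proof.* Put
$$m=\frac{b\,\Theta(\rho)\,l}{(b-1)\Lambda_\rho},\qquad r(l)^2=\frac2b\,m^{1-b}\Lambda_\rho,\qquad u_j=m^b\lambda_j.$$
By the definition of $\Theta$, the radius $r(l)$ does not depend on $\rho$.

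Let $(\beta_j,v_j)$ be the minimizer for $f_\rho(u_j)$, and let $\tau_j=v_j-\beta_j^2$. In the covariance eigenbasis, give $X$ the coordinates $\sqrt{\lambda_j}x_j$ and $Y$ the coordinates $\sqrt{\lambda_j}y_j$, where
$$y_j=\beta_jx_j+\sqrt{\tau_j}\,\xi_j$$
and all the $x_j,\xi_j$ are independent standard normal variables. Consider
$$\mathsf D_j=\frac{u_j}2(x_j-y_j)^2,\qquad \mathsf K_j=-\frac12\log v_j+\frac12\Big(1-\frac1{v_j}\Big)y_j^2,$$
$$\mathsf R_j=-\frac12\log\tau_j-\frac{(y_j-\beta_jx_j)^2}{2\tau_j}+\frac{y_j^2}2.$$
Their means are $D_\rho$, $K_\rho$ and $I_\rho+K_\rho$, evaluated at $u_j$. Their variances are
$$2D_\rho(u_j)^2,\qquad (v_j-1)^2/2,\qquad (v_j-1)^2/2+\beta_j^2.$$
We have $(v-1)^2\le C(K+K^2)$ and $\beta^2\le2vI\le C(1+K)I$. By (4.2), each mean and variance is therefore at most $C_\rho\,\omega(u_j)$, where $\omega(u)=\log(1+u)+\log^2(1+u)$.

For continuous $f$ with $|f|\le C\omega$, dominated convergence gives
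$$\frac1m\sum_jf(u_j)=\int_0^\infty f\big(m^b\lambda_{\lceil mx\rceil}\big)\,dx\to\langle f\rangle.$$
The three random series thus converge almost surely and have variance $O(m)$. Divided by $m$, their sums converge in probability to $\langle D_\rho\rangle$, $\langle K_\rho\rangle$ and $\langle I_\rho+K_\rho\rangle$.

The coordinatewise relative entropies are summable, for almost every $x$ in the case of $Q_x$. Kakutani's theorem on product measures shows that the law of $Y$ and $Q_x$ are equivalent to $\mu$, with densities $\exp\sum\mathsf K_j$ and $\exp\sum\mathsf R_j$. Also $\sum\mathsf D_j=m^b\|X-Y\|^2/2$. Now (4.6) follows from (4.3).

For finite $\rho$, (4.1) says exactly that the coefficients of $x_jy_j$ and $y_j^2$ in $\mathsf R_j+(\rho-1)\mathsf K_j+\mathsf D_j$ vanish. The sum of these expressions is therefore a function $G(x)$ of $x$ alone, and $G(X)/m\to\Lambda_\rho$. Hence
$$g_{\rho,l}(y)^{1-\rho}\mu(dy)=\exp\{m^b\|x-y\|^2/2-G(x)\}\,Q_x(dy).$$
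Take $W_l=G-m\Lambda_\rho/b$. □

**Lemma 2.** *Assume (AS1), (AS2) and (AS5). For every $\eta\in(0,1)$, w.h.p.*
$$r((1+\eta)L)<H(A)\le r((1-\eta)L). \tag{4.8}$$
*There is a finite integrable function $g_*\ge1$, depending only on $\mu$, such that each of the following holds w.h.p., for any fixed $\eta>0$ and integrable $g\ge0$.*

*(a) If $0<\rho<1$, then $k^{-1}\sum g(A_i)^{1-\rho}\le e^{(1-\Theta(\rho)+\eta)L}$.*

*(b) If $1<\rho<\infty$, the same inequality holds for $g_*$.*

*(c) If $\rho\in(0,\infty]$ and $J_\rho<\kappa$, at least $ke^{-(J_\rho+\eta)L}$ neighbors satisfy $g(A_i)\le e^{(t_\rho+\eta)L}$. For $\rho=\infty$, it suffices that $g$ be finite. For rational $\rho$, at least $ke^{-(J_\rho+\eta)L}$ neighbors satisfy $g_*(A_i)\ge e^{(t_\rho-\eta)L}$.*

*Proof.* We begin with two facts.

First, for a Borel set $S$ and $\varepsilon\in(0,1)$, the covariance of $\mathbf 1_S(A_1)$ and $\mathbf 1_S(A_{1+j})$ is at most $\mu(S)^{1-\varepsilon}\alpha(j)^\varepsilon$. The number of sample points in $S$ therefore has variance at most $C_\varepsilon n\mu(S)^{1-\varepsilon}$. Chebyshev's inequality with $\varepsilon<c$ gives, uniformly in $S$,
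$$n\mu(S)\ge n^c\quad\Longrightarrow\quad S\text{ contains at least }n\mu(S)/2\text{ sample points w.h.p.} \tag{4.9}$$
By independence, $S$ may depend on $A$.

Second, suppose that $\mathbb P(Y\in S_l)\to0$ in Lemma 1. Then, for any $z>1$ and $\varepsilon>0$,
$$\mu\big(\mathcal B(A,zr(l))\setminus S_l\big)\ge\tfrac12e^{-(1+J_\rho+\varepsilon)l}\quad\text{w.h.p.} \tag{4.10}$$
Indeed, by (4.6), w.h.p. $Q_X$ gives mass at least $1/2$ to the part of $\mathcal B(X,zr(l))\setminus S_l$ on which $dQ_X/d\mu\le e^{(1+J_\rho+\varepsilon)l}$.

For $\rho=1$, (4.7) gives $n\mu(\mathcal B(A,r((1+\eta)L)))=o_P(k)$. Markov's inequality proves the left side of (4.8). The right side follows from (4.9) and (4.10), with $\rho=1$, $S_l=\emptyset$ and $l=(1-\eta/2)L$.

Enumerate the positive rationals as $(\rho_j)$ and define
$$g_*=1+\sum_{j\ge1}\sum_{l\ge1}2^{-j}l^{-2}g_{\rho_j,l}.$$
This function is integrable. Reset it to $1$ on the null set where it is infinite.

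For (a) and (b), take $l=\lfloor(1-\varepsilon)L\rfloor$ with $\varepsilon$ small. By (4.8), all neighbors lie in $\mathcal B(A,r(l))$ w.h.p. By Markov's inequality conditionally on $A$, it suffices to prove
$$\int_{\mathcal B(A,r(l))}g^{1-\rho}d\mu\le e^{-\Theta(\rho)l+o_P(l)}, \tag{4.11}$$
with $g=g_*$ in case (b).

If $\rho<1$, (4.7) bounds this integral by $e^{-W_l(A)}\int g^{1-\rho}g_{\rho,l}^{\rho-1}dQ_A$. By Hölder's inequality, the last integral has expectation
$$\int g^{1-\rho}g_{\rho,l}^{\rho}\,d\mu\le\Big(\int g\,d\mu\Big)^{1-\rho}.$$
This proves (a).

If $\rho>1$ is rational, then $g_*^{1-\rho}\le Cl^{2(\rho-1)}g_{\rho,l}^{1-\rho}$, and (4.7) gives (4.11). Other values $\rho>1$ follow by approximation from below, because $g_*\ge1$ and $\Theta$ is continuous. This proves (b).

For (c), take $l=\lceil(1+2\varepsilon)L\rceil$ and let $S_l$ be either
$$\{g>e^{(t_\rho+2\varepsilon)l}\}\qquad\text{or}\qquad\{g_{\rho,l}<e^{(t_\rho-\varepsilon)l}\}.$$
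For the second set, $\mathbb P(Y\in S_l)\to0$ by (4.6). For the first set and finite $\rho$,
$$\mathbb P(Y\in S_l)\le o(1)+e^{(t_\rho+\varepsilon)l}\mu(S_l)\to0.$$
For $\rho=\infty$, this probability equals $\mu(S_l)$, which tends to zero for every finite $g$.

By (4.10), the set $\mathcal B(A,r((1+\varepsilon)L))\setminus S_l$ has mass at least $(k/n)e^{-(J_\rho+C\varepsilon)L}$ w.h.p. Since $J_\rho<\kappa$, (4.9) applies for small $\varepsilon$. By (4.8), all sample points in this set are neighbors w.h.p. For rational $\rho$, we also have $g_*\ge cl^{-2}g_{\rho,l}$. Taking $\varepsilon$ small compared with $\eta$ proves (c). □

In the remaining lemmas, $B_1,\dots,B_k$ are independent $N(\upsilon_i,\delta_i^2)$, with $k\to\infty$ and $\max|\upsilon_i|\to0$. The weights sum to one and satisfy $c/k\le w_i\le C/k$, and $\psi$ satisfies (AS4). All parameters, including $T\ge1$, are deterministic and may vary along the sequence. Limits of estimators are in probability.

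**Lemma 3.** *(a) If $N(T)/(T\sqrt k)\to\infty$, then $\tilde\Upsilon\to0$. If also $N(T)/k\to1$, then $\hat\Upsilon\to0$.*

*(b) Let all $\upsilon_i=0$ and $\delta_i\ge1$. If $\sum\delta_i^{-1}=o(\sqrt k)$, then $|\tilde\Upsilon|\to\infty$. If $N(T)=o(k)$ and $T/\sqrt k\to\infty$, then $|\hat\Upsilon|\to\infty$.*

*Proof.* Symmetrize, sort the observations and apply Doob's inequality. This gives
$$\mathbb E\sup_y|\hat F(y)-\mathbb E\hat F(y)|\le4\Big(\sum w_i^2\Big)^{1/2}\le Ck^{-1/2}. \tag{4.12}$$
Since $\psi$ has bounded variation, $\sup_{x,t}|\hat\Gamma(x,t)-\mathbb E\hat\Gamma(x,t)|=O_P(k^{-1/2})$. For $x>0$, symmetry gives
$$-\mathbb E\,\psi\Big(\frac{\delta\epsilon-x}t\Big)=\frac12\int\psi'(z)\,\mathbb P(|\delta\epsilon-tz|\le x)\,dz\ge0. \tag{4.13}$$

(a) The right side of (4.13) is at least $c_0^2\,\mathbb P(|\delta\epsilon-t\zeta|\le x)$, where $\zeta$ is independent of $\epsilon$ and uniform on $[-c_0,c_0]$. The variable $\delta\epsilon-t\zeta$ is symmetric and unimodal, so this probability is concave in $x$. If $\delta\le T$ and $t\le4T$, the variance is at most $CT^2$. Chebyshev's inequality and concavity then bound the probability below by $cx/T$ for $x\le1$.

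Thus, for fixed $\varepsilon\in(0,1/2)$ and large $k$,
$$\sup_{0<t\le4T}\mathbb E\hat\Gamma(\varepsilon,t)\le-\frac{c\,\varepsilon N(T)}{kT}.$$
The opposite bound holds at $-\varepsilon$. These bounds dominate $k^{-1/2}$. Hence, w.h.p., for every $t\le4T$ all zeros of $\hat\Gamma(\cdot,t)$ lie in $(-\varepsilon,\varepsilon)$. This covers $t=1$.

If $N(T)/k\to1$, then by (4.12) more than half the weight lies in $[-2T,2T]$ w.h.p. Hence $0<\hat t\le4T$ w.h.p., which covers $\hat\Upsilon$.

(b) Put $V(t)=\sqrt k\,\hat\Gamma(0,t)$ and fix $M>0$. The variable $V(1)$ is a sum of independent centered terms of size $O(k^{-1/2})$, and its variance is bounded below. By the Berry–Esseen theorem,
$$\mathbb P(|V(1)|\le\eta)\le C(\eta+k^{-1/2}). \tag{4.14}$$
If $|\tilde\Upsilon|\le M$, then $|V(1)|\le\sqrt k\,[\hat\Gamma(-M,1)-\hat\Gamma(M,1)]$. By (4.13), the right side has mean at most $CMk^{-1/2}\sum\delta_i^{-1}\to0$. This proves the first claim.

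For the second claim, let $s$ be the weighted median of the $|B_i|$, and let $P(y)=\sum w_i\mathbb P(|B_i|\le y)$. By (4.12),
$$P(s)\to1/2,\qquad P(|\hat m|)\to0.$$
Since $P(T/2)\le0.39+o(1)$, we have $s\ge T/2$ w.h.p. The function $P$ is concave, so $P(\eta s)\ge\eta P(s)$ for $0<\eta<1$. It follows that $\hat m/s\to0$. As $|\hat t-s|\le|\hat m|$, we obtain $\hat t/s\to1$.

Condition on the $|B_i|$. This fixes $s$ and leaves the signs independent and uniform. Since $|z\psi'(z)|\le C$, the conditional mean of $|V'(t)|$ is at most $C/t$. Integrating over $[(1-\eta)s,(1+\eta)s]$ and letting $\eta\to0$ shows that $V(\hat t)-V(s)=o_P(1)$.

At least half the weight has $|B_i|\ge s$. So the conditional variance of $V(s)$ is bounded below, and (4.14) also holds for $V(s)$. But on $\{|\hat\Upsilon|\le M\}$, the Lipschitz property of $\psi$ gives
$$|V(\hat t)|\le CM\sqrt k/\hat t=o_P(1).$$
This event must therefore have probability tending to zero. □

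**Lemma 4.** *If $N(T)\,T^{-3/2}k^{-1/4}(\log k)^{-3/2}\to\infty$, then $\Upsilon^\sharp\to0$.*

*Proof.* Put $\nu(E)=\sum\mathbb P(B_i\in E)$, and cut the line into $k$ intervals of $\nu$-mass one. Apply Bernstein's inequality to the at most $k^2$ unions of consecutive pieces. Every interval lies between two such unions, the inner one possibly empty, whose masses differ by at most two. Hence
$$\sup_{E\text{ an interval}}\big|\sqrt{\#E}-\sqrt{\nu(E)}\big|\le C\sqrt{\log k}\quad\text{w.h.p.} \tag{4.15}$$

Fix $\varepsilon\in(0,1/2)$, and take $k$ so large that $\max|\upsilon_i|\le\varepsilon/2$. If $x\ge\varepsilon$, then $\nu(x,x+h]\le\nu(x-h,x]$ for all $h$. So $\Upsilon^\sharp\le\varepsilon$ w.h.p.

Now take $x=-\varepsilon$ and $d_i=\upsilon_i+\varepsilon\in[\varepsilon/2,1]$. Observation $i$ contributes
$$\mathbb P(|\delta_i\epsilon|\le d_i)-\mathbb P(|\delta_i\epsilon-h|\le d_i)\ge0$$
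to $\nu(x,x+h]-\nu(x-h,x]$. If $h\ge3\max(\delta_i,1)$, the second probability is at most $e^{-3/2}$ times the first. The contribution is then at least $c_\varepsilon/\max(\delta_i,1)$.

Put $\Sigma=\sum1/\max(\delta_i,1)$. For $h=3T$, the difference of the two masses is at least $c_\varepsilon N(T)/T$, and their sum is at most $CT\Sigma$. For very large $h$, the difference is at least $c_\varepsilon\Sigma$, and the sum is at most $k$. For one of these two choices,
$$\sqrt{\nu(x,x+h]}-\sqrt{\nu(x-h,x]}\ge c\max\Big\{\frac{N(T)}{T^{3/2}\Sigma^{1/2}},\frac\Sigma{\sqrt k}\Big\}\ge c\Big(\frac{N(T)}{T^{3/2}k^{1/4}}\Big)^{2/3}.$$
This is of larger order than $\log k$. By (4.15), $\Upsilon^\sharp\ge-\varepsilon$ w.h.p. □

**Lemma 5.** *Let all $\upsilon_i=0$, and let $U$ be a translation equivariant statistic. Then $\mathbb P(|U|\le M)\le C(M^2\mathcal I)^{1/4}$ for every $M>0$ in each of the following cases.*

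*(a) $\mathcal I=\sum\delta_i^{-2}$.*

*(b) $U$ is symmetric, all $\delta_i\le T$, at least half of them equal $T$, and*
$$\mathcal I=\frac k{T^2}+\frac{T\Sigma^2}k,\qquad \Sigma=\sum_{\delta_i<T}\delta_i^{-3/2}.$$

*Proof.* Suppose that $U$ is a function of data whose Fisher information for a common shift is at most $C\mathcal I$. A shift by $x$ changes their law by at most $C|x|\sqrt{\mathcal I}$ in total variation. The intervals $[3Mj-M,3Mj+M]$, $0\le j<R$, are disjoint. By equivariance,
$$\mathbb P(|U|\le M)\le1/R+CRM\sqrt{\mathcal I}.$$
Optimizing over $R$ gives the stated bound. This proves (a).

For (b), group each observation having $\delta_i<T$ with $\lfloor k\delta_i^{-3/2}/(2\Sigma)\rfloor$ observations of scale $T$. The groups can be chosen disjoint, and their sizes satisfy $m_i\ge k\delta_i^{-3/2}/(2\Sigma)$. Permute each group uniformly at random. This leaves $U$ unchanged.

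Consider a group of size $m$ with exceptional scale $\delta$, and call its permuted values $y_1,\dots,y_m$. Let $\varphi_s$ be the $N(0,s^2)$ density, and put $h_j=\varphi_\delta(y_j)/\varphi_T(y_j)$. The group has density $m^{-1}\sum_jh_j$ with respect to $N(0,T^2)^{\otimes m}$. Write $\mathbb E_0$ for expectation under this product law.

The score of the group is the conditional expectation of the sum of the individual scores. The observations of scale $T$ contribute a term with second moment at most $m/T^2$. The exceptional observation contributes $\delta^{-2}\sum_jy_jh_j/\sum_jh_j$. Sign symmetry removes the cross terms from its second moment, which therefore equals
$$\delta^{-4}\,\mathbb E_0\Big[y_1^2h_1\,\frac{h_1}{\sum_jh_j}\Big].$$

We have $h_1\le T/\delta$, and $h_j\ge e^{-1/2}T/\delta$ when $|y_j|\le\delta$. Hence $h_1/\sum_jh_j\le C/(1+S)$, where $S$ counts the indices $j\ge2$ with $|y_j|\le\delta$. Under $\mathbb E_0$, this count is independent of $y_1$ and binomial with success probability at least $c\delta/T$. So $\mathbb E_0(1+S)^{-1}\le CT/(m\delta)$. Since $\mathbb E_0[y_1^2h_1]=\delta^2$, the second moment is at most $CT/(m\delta^3)$.

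Summing over the independent groups and the ungrouped observations bounds the total information by
$$\frac{2k}{T^2}+C\sum_{\delta_i<T}\frac T{m_i\delta_i^3}\le C\mathcal I.\qquad\square$$

**Remark 2.** For independent covariates with a density in $\mathbb R^d$, Stone's lemma [20] bounds the expected fraction of neighbors in a set $S$ by $C_d\,\mu(S)$. Lemma 3(a) with $T=k^{1/4}$ then shows that both robust estimators are consistent for every $\delta\in\mathcal D_0$, provided that $k\to\infty$ and $k/n\to0$.

In our setting, Lemma 2(b) puts almost all neighbors in a set $\{g_*>n^c\}$, whose probability tends to zero. The selection densities of [8] are therefore not uniformly integrable.

## 5. Application to Brownian curves

For Brownian motion in $L^2[0,1]$, we have $b=2$. Proposition 4.1 gives
$$\Theta'(1)=\frac{7-4\sqrt3}3,\qquad \Theta(\infty)=\Big[\frac4{3\pi}\,\mathrm B\Big(\frac34,\frac12\Big)\Big]^2\approx1.034315.$$
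The critical value of $\gamma$ for the standardized estimator is therefore
$$\frac{14-8\sqrt3}{3q+14-8\sqrt3}.$$
Table 1 gives all five critical values without a moment condition. There $J=\Theta(\infty)-1$.

**Table 1.** Critical exponents in $k=n^{\gamma+o(1)}$ for Brownian curves and $q=0$.

| Procedure | Critical $\gamma$ | Approximate value |
|---|---|---|
| Best neighbor rule, scale known | $J/(1+J)$ | 0.0332 |
| Best symmetric rule | $4J/(3+4J)$ | 0.0438 |
| Fixed-scale M-estimator | $2J/(1+2J)$ | 0.0642 |
| MAD-standardized M-estimator | $1$ | 1 |
| Local average | $1$ | 1 |

The proof explains the gap between the two M-estimators. Above its threshold, the fixed-scale estimator finds far more than $\sqrt k$ neighbors of moderate scale, and these determine its zero. For the worst scale function they are a vanishing fraction of the neighborhood, so the MAD is set by the noisy majority. Dividing by it makes the informative residuals too small to matter.

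## 6. Conclusions

For Gaussian curves with polynomially decaying eigenvalues, dropping the continuity of the scale forces a polynomial number of neighbors. Under (AS1)–(AS5), the single function $\Theta$ gives the exact exponent for the three estimators of [1] and for two classes of optimal rules. In the worst case, MAD standardization is strictly worse than keeping the scale fixed. The balance estimator, which is scale equivariant and uses no scale estimate, has a lower threshold than both.

These are asymptotic worst-case results at a random curve. They do not contradict the statements of [1] that assume continuity, or its simulations. We have not treated $\kappa$ exactly at a threshold, kernels that vanish at the boundary, or upper bounds under ergodicity alone.
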